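\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eop}{\hfill$\blacksquare$}
\begin{document}
\title{Event-Triggered Fixed-Time Consensus with Noisy Sensors and Unknown Linear Growth Rates: When Can the Settling Time Be Preassigned?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a deadline for practical tracking consensus can be promised before the size of the nonlinearities is known. The followers are smooth, time-invariant strict-feedback systems with an unknown linear growth rate. The rooted digraph, a bound on the leader and its speed, and a positive bound on the possibly discontinuous sensor noise are known. Any preassigned deadline can be met, with accuracy proportional to the noise, in three cases: the followers have order one; their second state is measured along with the output; or they have order two and the leader is constant. The protocols are event-triggered and Zeno-free, and keep states and inputs bounded. Without the second state and from order three on, no deterministic causal protocol guarantees any finite accuracy by any deadline, even if all other states are measured. At order two, none guarantees an error below the amplitude of a sinusoidal leader. Both failures already occur for Gaussian networks of unrestricted size. They are sharp: with outputs alone, at every order, the settling time can be made independent of the initial state and arbitrarily slowly increasing in the unknown growth rate.
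\end{abstract}

\section{Introduction}
Leader-follower consensus in multiagent systems (MASs) often has to be completed on schedule. Fixed-time control \cite{polyakov} bounds the settling time independently of the initial state, and homogeneous observers achieve this by output feedback when the nonlinearities obey a known bound \cite{apa}. Zhou et al.\ \cite{zhou} considered strict-feedback followers with unknown functions and unmeasured states. They combined a linear observer, radial basis function neural networks (RBF NNs) and an event trigger, aiming to choose both the settling time and the error band beforehand. However, their measurements are exact, and their time estimate requires smallness of a constant that contains unknown weights and observer errors. This leaves open whether a deadline can be promised at all when the size of the uncertainty is unknown and the sensors are imperfect. The review \cite{bingol} lists related questions as open.

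Funnel and prescribed performance controllers \cite{irs,br} meet a deadline without bounds on the plant, and derivative-free and event-triggered versions exist \cite{sb1,sb2}. However, they are defined only while the measured error stays inside a boundary, which a jump of a noisy reading can cross. The sampled version in \cite{lanza} uses bounds on the dynamics. Dead-zone adaptation \cite{ir,kak} assigns the accuracy without such bounds, but only asymptotically. Prescribed-time designs \cite{song} use diverging gains, and Aldana-L\'opez et al.\ \cite{aldana} showed that a class of them fails under arbitrarily small noise. Late bursts of adaptive loops are also classical \cite{anderson}. These negative results concern particular controllers. Following the viewpoint of Xie and Guo \cite{xg}, we ask what any causal controller can do.

We work with smooth time-invariant followers of unknown linear growth, deterministic protocols, and known bounds on the noise and the leader. The contributions are as follows.
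\begin{enumerate}
\item We decide, for every order and every set of measured states containing the output, whether a deadline can be preassigned with accuracy proportional to the noise. Table~\ref{tab} gives the answer.
\item In the solvable cases, we design protocols that run a finite experiment before the deadline. The experiment certifies all future behavior, although no bound or Lipschitz constant for the plant is available.
\item In the other cases, we show that every positive, nondecreasing and unbounded function of the growth rate is an achievable settling-time bound. The total time spent outside the error band can still be preassigned.
\end{enumerate}

\begin{table}[h]
\caption{Can a deadline be preassigned?\label{tab}}
\centering
\begin{tabular}{|l|c|c|}
\hline
Followers & Constant leader & Moving leader\\
\hline
Order $1$, or $x_2$ measured & yes & yes\\
Order $2$, $x_2$ unmeasured & yes & no\\
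Order $\ge3$, $x_2$ unmeasured & no & no\\
\hline
\end{tabular}
\end{table}

Several ingredients are borrowed. Switching to a stronger controller after a failed test goes back to \cite{fb,md}. Alternating waiting and acting intervals is an established device, used recently in \cite{zf}. Our reference generator is a variant of sign-based consensus \cite{cortes}. Comparison arguments for safety are familiar for monotone systems \cite{ssa}, while data-based invariance tests such as \cite{strong} use a known Lipschitz constant.

Section II formulates the problem and Section III builds the controllers. Section IV states and proves the theorem. Section V gives an example, and Section VI concludes.

\section{Problem Description}
We write $\|\cdot\|$ for the maximum norm, $(s)_+=\max\{s,0\}$, and $\sat$ for saturation to $[-1,1]$. For inputs, bounded means essentially bounded.

\subsection{Graph Theory}
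The leader has index $0$ and the followers have indices $1,\dots,N$. The weight $a_{ij}\ge0$ is positive when follower $i$ senses agent $j\ne i$. We normalize $\sum_{j=0}^Na_{ij}=1$ and set $P=[a_{ij}]_{i,j\ge1}$. The local errors are
\[
\gamma_i=y_i-\sum_{j=0}^Na_{ij}y_j,\qquad \gamma=(I-P)(y-y_0\mathbf 1).
\]

\emph{Assumption 1:} The graph is known and contains a directed path from the leader to each follower.

Then $P^l\to0$, and $q=\sum_{l\ge0}P^l\mathbf 1$ satisfies $(I-P)q=\mathbf 1$ and $q_i\ge1$.

\subsection{System Description}
With $\bar x_{i,m}=(x_{i,1},\dots,x_{i,m})$, follower $i$ obeys
\begin{align}
\dot x_{i,m}&=x_{i,m+1}+f_{i,m}(\bar x_{i,m}),\quad 1\le m<n,\nonumber\\
\dot x_{i,n}&=u_i+f_{i,n}(\bar x_{i,n}),\qquad y_i=x_{i,1}.\label{plant}
\end{align}
The initial states are arbitrary.

\emph{Assumption 2:} The unknown functions $f_{i,m}$ are smooth, and for some unknown $\theta\ge0$,
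\begin{equation}
|f_{i,m}(\bar x_{i,m})|\le\theta(1+\|\bar x_{i,m}\|).\label{growth}
\end{equation}

\emph{Assumption 3:} The leader's output is Lipschitz, with $|y_0|\le Y$ and $|\dot y_0|\le Y$ for a known $Y>0$.

\subsection{Sensors and Protocols}
Fix $S\subseteq\{1,\dots,n\}$ with $1\in S$, and a known noise bound $\eta>0$. Follower $i$ receives right-continuous readings $\tilde\gamma_i$ and $\tilde x_{i,m}$, $m\in S$. We write $\tilde y_i=\tilde x_{i,1}$.

A \emph{protocol} assigns to the readings a lifetime $t^*\le\infty$ and locally bounded measurable inputs on $[0,t^*)$. A finite lifetime represents finite escape, an accumulation of events, or any other breakdown. Protocols are deterministic and causal: the readings on $[0,t]$ determine whether $t<t^*$ and, if so, the inputs on $[0,t]$. Our designs use only each follower's own readings. Our impossibility results also cover centralized protocols.

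Readings are \emph{consistent} on an interval if each is within $\eta$ of the corresponding signal of \eqref{plant} under these inputs. A \emph{run} is a set of readings consistent on $[0,\infty)$, together with its trajectory. A protocol is \emph{well posed} if the following hold for every plant, initial state and finite $s\le t^*$:
\begin{itemize}
\item consistency on $[0,s)$ implies that the inputs are bounded on $[0,s)$, so the states extend to $s$;
\item consistency on $[0,s]$ implies $s<t^*$.
\end{itemize}
Thus admissible noise never causes a breakdown.

For a well-posed protocol, consistent readings on $[0,s]$ with errors below $\eta$ at $s$ extend to a run. Indeed, hold each reading, and reset it to the true value when its error reaches $\eta$. Well-posedness excludes breakdown, and bounded inputs prevent the resets from accumulating. We call this \emph{threshold sampling} and also use it with smaller thresholds.

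\subsection{RBF NNs}
An RBF NN is a finite sum $\sum_jW_j\exp(-|Z-\iota_j|_2^2/\varpi_j^2)$. Such sums approximate every continuous function uniformly on compact sets \cite{hkk}. An \emph{RBF plant} is a system \eqref{plant} whose functions are all RBF NNs, possibly zero, with no restriction on the number of nodes or their parameters. Every RBF plant satisfies Assumption 2.

\section{Adaptive Controller Design}
We drop the index $i$ when discussing one follower. All statements in this section concern consistent readings.

Given a starting time $t_0$, a set point $\rho$ and a step $h\in(0,1]$, put
\[
\tau=\frac{t-t_0}{h},\quad z=(x_1-\rho,hx_2,\dots,h^{n-1}x_n),\quad \mu=h^nu .
\]
With $z_{n+1}=\mu$ and a prime for $d/d\tau$, \eqref{growth} gives
\begin{equation}
z_m'=z_{m+1}+d_m,\qquad \|d\|\le\theta h(1+|\rho|+\|z\|).\label{scaled}
\end{equation}

A \emph{round} estimates the state and then steers it. On $\tau\in[0,1/2)$ apply $\mu=0$. Interpolate the values of $\tilde y-\rho$ at $\tau=j/(2n)$, $1\le j\le n$, by a polynomial of degree less than $n$. Let $\hat z$ collect its value and first $n-1$ derivatives at $1/2$. On $n$ equal subintervals of $[1/2,1)$, apply the constant inputs that would take $\hat z$ to $0$ if $d=0$. They exist and are linear in $\hat z$, since a sampled integrator chain is controllable.

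\emph{Lemma 1:} There is $C=C(n)\ge1$, valid also for all lower orders, such that during a round
\begin{equation}
\begin{aligned}
\|z(\tau)\|&\le C(\|z(0)\|+\eta+\Delta),\\
\|z(1)\|&\le C(\eta+\Delta),
\end{aligned}\label{round}
\end{equation}
where $\Delta=(e^{C\theta h}-1)(1+\eta+|\rho|+\|z(0)\|)$. Moreover, for any input, if $|\rho|,|z_1|,|\mu|\le R$ on $[0,1/2)$, then $\|z(0)\|\le B(\theta,R)$, with $B$ independent of $h$.

\textbf{Proof:} Let $D(\tau)=\int_0^\tau\|d\|$. The estimate $\hat z$ is exact when the noise and $d$ vanish. By linearity, \eqref{round} therefore holds with $D(\tau)$ and $D(1)$ in place of $\Delta$. Substitution in \eqref{scaled} yields
\[
D'\le C\theta h(1+\eta+|\rho|+\|z(0)\|+D),
\]
so $D\le\Delta$ by Gronwall's inequality.

For the last claim, rescale with step $\sigma h$, where $\sigma\le1/2$. Let $Z$ be the largest norm of the new scaled state on its unit interval. Observability of the integrator chain gives $Z\le C'(R+\theta\sigma(1+R+Z))$ with $C'=C'(n)$. Choose $\sigma$ with $C'\theta\sigma\le1/2$ and use $\|z(0)\|\le\sigma^{1-n}Z$. \eop

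\subsection{Event-Triggered Servo}
Let $r$ be a bounded reference available to the controller, with $|\dot r|\le L$. Choose a budget $\delta>0$ and a nonincreasing function $\beta:[0,\infty)\to(0,1]$. Unless stated otherwise, $\beta\equiv1$. Set
\[
\kappa=13C^3\eta,\qquad h_0=\min\Big\{1,\frac{\eta}{L},\frac{\delta}{5+2\kappa}\Big\}.
\]
The servo starts at level $k=0$. At level $k$ it repeats rounds of step $h_k$, each with $\rho$ equal to the value of $r$ at its start. An event occurs as soon as
\begin{equation}
|\tilde y-\rho|\ge
\begin{cases}
k!\,\kappa&\text{in the first round of the level},\\
7C^2\eta&\text{in its later rounds}.
\end{cases}\label{trigger}
\end{equation}
At an event time $t$ the round is abandoned, and level $k+1$ starts with $h_{k+1}=\beta(t)h_k/(2k+2)$. In particular, $h_k\le h_0/(2^kk!)$.

\emph{Lemma 2:}
\begin{enumerate}
\item[(a)] Whatever the dynamics, $\int(|y-r|-\kappa)_+dt\le\delta$, and the set $\{t:|y-r|>\kappa\}$ has measure at most $\delta$.
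\item[(b)] If \eqref{growth} holds along the trajectory, only finitely many levels occur, and the state and input are bounded.
\item[(c)] If also $|r|\le Y$, there is a nonincreasing $\beta^*(\theta)\in(0,1]$, independent of $\beta$ and the initial state, such that $\beta(t_0)\le\beta^*(\theta)$ implies $|y-r|\le\kappa$ on $[t_0+\delta,\infty)$.
\end{enumerate}

\textbf{Proof:} (a) Within a round, $|r-\rho|\le\eta$. By \eqref{trigger}, $|y-r|\le9C^2\eta$ in later rounds, and $|y-r|\le k!\,\kappa+2\eta$ in the first round of level $k$. The integral is thus at most $\sum_kh_kk!\,\kappa\le2h_0\kappa$, and the measure is at most $2h_0$.

(b) By \eqref{round}, a full or partial round multiplies $1+\|z\|$ by at most a constant depending on $\theta$. Updating $\rho$ adds at most $\eta$, and decreasing $h$ does not increase $\|z\|$.

Call a level \emph{long} if it completes a later round. By Lemma 1, every completed later round starts with a uniformly bounded scaled state. Hence, if a long level ends, it ends with $\|z\|\le B_1(\theta)$, where $B_1$ is independent of the initial state and the step. Any other level contains at most two rounds. The norm $Z_k$ of the scaled state at the start of level $k$ therefore grows at most geometrically. Thus $h_kZ_k\to0$ and $Z_k/k!\to0$.

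For large $k$, the first round consequently has $\Delta\le\eta$ and causes no event. The next round starts with $\|z\|\le2C\eta+\eta\le3C\eta$ and again has $\Delta\le\eta$. During it, $|\tilde y-\rho|\le6C^2\eta$. By induction the same holds in all further rounds, so the level never ends.

(c) Choose $\beta^*$ so that $\beta^*B_1\le\eta$, and so that $\Delta\le\eta$ whenever $h\le\beta^*$ and $\|z(0)\|\le9C^2\eta$. All bounds used can be taken monotone in $\theta$. It suffices to consider a time $t\ge t_0+\delta$ in the first round of some level $k$.

That round and all levels that are not long last at most $2\sum_jh_j<\delta$ in total. So there is a last long level $j<k$, and it ended after $t_0$. Hence $h_{j+1}\le\beta^*h_j$, and level $j+1$ started with $|z_1|\le9C^2\eta$ and $|z_m|\le\eta$ for $m\ge2$. In its first round $\|z\|\le11C^3\eta$, so no event occurs. As in (b), the level never ends. Therefore $k=j+1$ and $|y(t)-r(t)|\le12C^3\eta$. \eop

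\subsection{Reference Generator}
Given $T_0>0$, put $L=3Y+4Y/T_0$. Follower $i$ integrates
\begin{equation}
\dot r_i=-L\sat(\tilde\gamma_i/\eta),\qquad r_i(0)=0,\label{gen}
\end{equation}
with outward motion stopped at $r_i=\pm Y$.

\emph{Lemma 3:} Let $\sigma\ge2\eta$. Let $E$ be the set of times at which some $|y_i-r_i|>\sigma$, and $E'$ the set at which some $|y_i-y_0|>4\sigma q_i$. Then their measures satisfy $|E'|\le T_0/2+3|E|$. If $E\subseteq[0,T_1)$, then $E'\subseteq[0,T_1+T_0/2)$.

\textbf{Proof:} Put $e_i=r_i-y_0$ and $W=\max_i(|e_i|-3\sigma q_i)_+$. Then $W\le2Y$ and $E'\subseteq E\cup\{W>0\}$. Suppose $t\notin E$, $W>0$, and the maximum is attained at $i$, say with $e_i>0$. Since $e_j\le W+3\sigma q_j$, with equality at $i$, we have $((I-P)e)_i\ge3\sigma$. Hence $\tilde\gamma_i\ge\sigma-\eta\ge\eta$.

Thus $\dot W\le-(L-Y)$ at almost all such times, while $\dot W\le L+Y\le2(L-Y)$ almost everywhere on $E$. Integrate and use $2Y/(L-Y)\le T_0/2$. \eop

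\subsection{Control Design When the Second State Is Read}
Let $2\in S$ or $n=1$. For $n=1$, write $x_2=\tilde x_2=u$. Suppose $|r|\le Y$ and $|\dot r|\le L$. Fix $T>0$ and put $Y'=2Y+2\kappa$.

\emph{Step 1:} Run the servo four times with budget $T/16$, using the constant references
\[
-(Y'+2\kappa),\quad Y'+2\kappa,\quad -(Y'+2\kappa),\quad 0 .
\]
End each stage when $\tilde y$ is within $\kappa+\eta$ of its reference. Let $t_1$ be the final time, and set $V_0=\eta+\sup_{[0,t_1)}|\tilde x_2|$.

\emph{Step 2:} Put $V=V_0+\kappa+L+4Y'/T$ and generate the virtual control
\[
\dot\alpha=-\frac V\eta\Big(\alpha+V\sat\frac{\tilde y-r}{\eta}\Big),\qquad\alpha(t_1)=0 .
\]
Then $|\alpha|\le V$ and $|\dot\alpha|\le2V^2/\eta$. For $n\ge2$, apply the servo of order $n-1$ to $(x_2,\dots,x_n)$, with reading $\tilde x_2$, reference $\alpha$ and budget $\eta$. For $n=1$, let $u$ hold periodic samples of $\alpha$, taken often enough that $|u-\alpha|\le\eta$.

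\emph{Lemma 4:} For every $\theta$, the state and input are bounded, finitely many levels occur, and $|y-r|\le5\eta$ for $t\ge T/2$.

\textbf{Proof:} By Lemma 2, each stage ends within time $T/16$. Hence $t_1\le T/4$, and $|y(t_1)|\le\kappa+2\eta$. The output has crossed every $p\in[-Y',Y']$ in both directions while $|x_2|\le V_0$. As $\dot y=x_2+f_1(y)$, this proves
\[
|f_1(p)|\le V_0\qquad\text{for all }|p|\le Y'.
\]
For $e=y-r+\eta\alpha/V$ we have
\[
\dot e=(x_2-\alpha)+f_1(y)-\dot r-V\sat\frac{\tilde y-r}{\eta}.
\]
If $|e|\ge3\eta$, the saturation equals the sign of $e$. Also $\int(|x_2-\alpha|-\kappa)_+dt\le\eta$ by Lemma 2(a). As long as $|y|\le Y'$, it follows that
\[
|e(t)|\le\max\{3\eta,\ |e(t_1)|-4Y'(t-t_1)/T\}+\eta .
\]
Since $|e(t_1)|\le Y+\kappa+2\eta$, this gives $|y|\le2Y+\kappa+4\eta<Y'$, so the estimate persists. It yields $|y-r|\le5\eta$ from time $t_1+T/4$ on. Finally, $(x_2,\dots,x_n)$ satisfies \eqref{growth} along the trajectory with rate $\theta(1+Y')$, so Lemma 2(b) applies. \eop

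\textbf{Remark 1:} The sensor for $x_2$ may be arbitrarily coarse. If it has a larger known error bound, use that bound in $V_0$ and in the inner servo, and use the inner servo's $\kappa$ in $V$. With the budget kept at $\eta$, the accuracy remains $5\eta$.

\subsection{Control Design for Second-Order Followers}
Let $n=2$ and $S=\{1\}$, and let $\rho$ be constant. We use a small absolute constant $\nu\le1/200$, fixed in Lemma 6, and put $\ell=\eta/\nu$. For a step $h$, write
\[
\xi=(y-\rho)/\ell,\qquad \tilde\xi=(\tilde y-\rho)/\ell,\qquad w=h^2u/\ell .
\]
Then $|\tilde\xi-\xi|\le\nu$. Since $\ddot y=u+f_2(y,\dot y-f_1(y))+f_1'(y)\dot y$, in scaled time
\begin{equation}
\xi''=w+F(\xi,\xi')\label{planar}
\end{equation}
for an unknown smooth $F$.

\emph{Step 1 (relay):} Hold a sample $p$ of $\tilde\xi$, and renew it when $|\tilde\xi-p|\ge3\nu$. Thus $|p-\xi|<4\nu$. Apply $w=1$ in the zone $p\le-1$, and $w=-1$ in the zone $p\ge1$. For $|p|<1$, apply $w=1$ if the zone last visited was $p\ge1$, and $w=-1$ otherwise.

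Define $\psi_A=-1$ on $[1+4\nu,\infty)$ and $\psi_A=1$ elsewhere. Define $\psi_B=-1$ on $[-1+4\nu,1-4\nu)$ and $\psi_B=\psi_A$ elsewhere. The relay always satisfies $w\le\psi_A(\xi)$. During an increasing motion that starts at or below $-1-4\nu$, it also satisfies $w\le\psi_B(\xi)$. The mirrored statements, under $(\xi,w)\mapsto(-\xi,-w)$, hold as well.

\emph{Step 2 (tests):} A \emph{trial} consists of five tests with a common step $h$. Each is preceded by one round whose set point is the test's starting position.
\begin{itemize}
\item Test A starts at $\xi=-1.1$ and lasts $6$ scaled time units. Its input is $1+\nu$ until $\tilde\xi\ge1+5\nu$ first holds, and $-1+\nu$ afterwards.
\item Test B starts at $\xi=-4$ and lasts $6$ units. Its input begins at $1+\nu$. It switches between $1+\nu$ and $-1+\nu$ when $\tilde\xi$ first reaches or exceeds each of $-1+5\nu$, $1-5\nu$ and $1+5\nu$.
\item The next two tests are the mirror images of A and B.
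\item Test C starts at $\xi=0$ and runs the relay for $4$ units.
\end{itemize}
Whenever $\xi$ equals its running maximum in Test A or B, the thresholds ensure
\begin{equation}
w\ge\psi(\xi)+\nu,\label{dom}
\end{equation}
with $\psi=\psi_A$ or $\psi=\psi_B$, respectively.

The \emph{ideal motion} of a test starts at rest, with $F=0$ and $\nu=0$. The ideal motions of A, B and C have the interior extreme values $3.1$, $2$ and $-2$. Each differs from both end values by more than $1/2$. A test is passed if $\tilde\xi$ stays within $1/20$ of its ideal motion.

\emph{Step 3 (selection):} Given $\delta>0$, run trials $k=0,1,\dots$ with $h_k=\min\{1,\delta/90\}/k!$. When all five tests of a trial are passed, leave the relay of Test C running.

The tests rely on the following comparison in the phase plane.

\emph{Lemma 5:} Let $\bar\xi$ solve \eqref{planar} on a compact interval starting at $0$, with piecewise constant input. Suppose that it attains its maximum $b$ at an interior time and satisfies \eqref{dom} whenever it equals its running maximum. Then no solution with $w\le\psi(\xi)$ can start at rest at a point $\xi_s\in(\bar\xi(0),b)$ and reach $b$ with positive velocity in between.

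\textbf{Proof:} Under a constant input, a solution is either constant or has only simple zeros of its velocity. So there is a first time at which $\bar\xi$ is at rest above $\xi_s$, say at $b'\le b$. On its way from $\xi_s$ to $b'$, it increases and equals its running maximum.

Suppose the second solution exists. On $[\xi_s,b']$, regard $\bar{\mathcal E}=(\bar\xi')^2/2$ and $\mathcal E=(\xi')^2/2$ as functions of position. Both are Lipschitz and satisfy $d\mathcal E/d\xi=w+F(\xi,\sqrt{2\mathcal E})$ with their own inputs. By \eqref{dom} and continuity of $F$, the difference $\bar{\mathcal E}-\mathcal E$ is strictly increasing near each of its zeros. It is nonnegative at $\xi_s$, hence positive on $(\xi_s,b']$. This contradicts $\bar{\mathcal E}(b')=0$. \eop

\emph{Lemma 6:} For a sufficiently small absolute $\nu$, and for every $\theta$ and initial state, a trial is passed within time $\delta$. From then on $|y-\rho|<4\ell$, the state is bounded, and the relay updates are separated by a positive time.

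\textbf{Proof:} Trial $k$ lasts $33h_k$, so all trials together last less than $\delta$. By Lemma 1 in the rounds and Gronwall's inequality in the tests, the scaled state grows at most geometrically in $k$. Hence $\Delta$ and the perturbation $d$ in \eqref{scaled} tend to zero uniformly over trial $k$.

For large $k$, each test therefore starts within $2C\nu$ of its ideal initial state, in units of $\ell$. Its input values, perturbations and switching positions differ from the ideal ones by $O(\nu)$. The ideal motions cross each switching position once, at speed greater than $1$. So the switching times and the trajectories also differ by $O(\nu)$, with an absolute constant. Fix $\nu$ so small that all five tests are then passed.

Now consider any passed trial, whether or not $k$ is large. Its true motions lie within $0.055$ of the ideal ones. Test A thus starts below $-1-4\nu$ and has an interior maximum $b_+\in(3,3.2)$. Its mirror image has an interior minimum $-b_-\in(-3.2,-3)$. Test B starts below $-b_-$ and has an interior maximum in $(1.9,2.1)$. During Test C the relay trajectory comes to rest near $-2$.

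Suppose this trajectory later leaves $(-b_-,b_+)$, say first through $b_+$. Its last increasing motion starts at rest at some $\xi_s\in(-b_-,b_+)$. If $\xi_s>-1-4\nu$, this contradicts Lemma 5 for Test A. Otherwise it contradicts Lemma 5 for Test B. The mirrored tests exclude $-b_-$.

The output and input are now bounded, so Lemma 1 bounds the state. Between two renewals of $p$, the position $\xi$ must move by at least $\nu$. This gives the separation. \eop

\section{Stability Analysis}
We now combine these designs and show that their restrictions are necessary.

\textbf{Theorem:} Consider the MAS \eqref{plant} under Assumptions 1--3, with noise bound $\eta>0$. There is $K=K(n)$ such that the following hold with $\epsilon_i=K\eta q_i$.
\begin{enumerate}
\item Let $n=1$ or $2\in S$. For every $T>0$, there is a protocol such that, for every $\theta$ and every run,
\[
|y_i(t)-y_0(t)|\le\epsilon_i\quad\text{for all }t\ge T\text{ and all }i .
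\]
\item The same holds for $n=2$ and $S=\{1\}$ if the leader is constant.
\item Let $2\notin S$, and fix a follower $i$, a time $T>0$ and $\epsilon>0$. Suppose either that $n\ge3$ and $y_0$ is any given leader, or that $n=2$ and $y_0=Y_0\sin\omega t$ with $\omega>0$ and $Y_0>\epsilon$. Then every protocol that is well posed on RBF plants has a run, on some RBF plant, with $|y_i(t)-y_0(t)|>\epsilon$ at some $t\ge T$.
\item Let $n$ be arbitrary and $S=\{1\}$. For every nondecreasing unbounded $T:[0,\infty)\to(0,\infty)$, there is a protocol such that, for every $\theta$ and every run, $|y_i-y_0|\le\epsilon_i$ for all $t\ge T(\theta)$ and all $i$. Moreover, the total time during which any of these inequalities fails is at most $T(0)$.
\end{enumerate}
The protocols in 1), 2) and 4) are well posed and do not depend on the functions $f_{i,m}$, on $\theta$, or on the initial states. On each run, states and inputs are bounded, and each input is piecewise constant with a positive minimum time between updates. These last bounds may depend on the run.

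\textbf{Proof of 1), 2) and 4):} For 1), use \eqref{gen} with $T_0=T$ and the controller of Lemma 4. Lemma 3 with $\sigma=5\eta$ gives $|y_i-y_0|\le20\eta q_i$ for $t\ge T$.

For 2), choose $l_0$ with $\|P^{l_0}\|Y\le\eta$, and divide $[0,T]$ into equal slots $l=0,\dots,l_0$. In slot $l$, follower $i$ runs the controller of Lemma 6 with set point $r_i^l$ and with $\delta$ equal to the slot length. Start with $r^0=0$. At the end of slot $l<l_0$, set $r_i^{l+1}=r_i^l-\tilde\gamma_i$. The last relay runs forever.

At the end of each slot, $|y_i-r_i^l|<4\ell$. Thus $e^l=r^l-y_0\mathbf 1$ satisfies $\|e^{l+1}-Pe^l\|\le8\ell+\eta$. For $t\ge T$ we obtain
\[
|y_i-y_0|\le4\ell+\eta+(8\ell+\eta)q_i\le13\ell q_i .
\]

For 4), use \eqref{gen} with $T_0=T(0)$, and the servo with
\[
\delta=\frac{T_0}{6N},\qquad \beta(t)=\inf\{\beta^*(\theta):T(\theta)\le4t\},
\]
where the empty infimum is $1$. Since $T$ is nondecreasing and unbounded, $\beta(t)>0$. Lemma 2(c) with $t_0=T(\theta)/4$ gives $|y_i-r_i|\le\kappa$ for $t\ge T(\theta)/2$. Lemma 2(a) gives $|E|\le N\delta$. Both claims follow from Lemma 3 with $\sigma=\kappa$.

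Take $K=\max\{52C^3,13/\nu\}$. The estimates in Lemmas 2, 4 and 6 hold on every interval of consistency. They bound the signals and the number of levels or trials. After the last level or trial begins, updates are eventually periodic or separated as in Lemma 6. This proves well-posedness and the final assertions. \eop

\textbf{Proof of 3):} Suppose some protocol guarantees $|y_i-y_0|\le\epsilon$ on $[T,\infty)$ for all RBF plants. We will alter the plant away from the curve it has already traced, so that past readings remain consistent.

\emph{Step 1 (reduction):} Extra sensors can be ignored, so let $S$ contain every index except $2$. Set all functions to zero except $f_{i,2}$ and, if $n\ge3$, $f_{i,3}$. Start the other followers and the states $x_{i,m}$, $m\ge4$, at zero. Generate their readings by threshold sampling at $\eta/2$, and compute every $\tilde\gamma_j$ from the output readings and $y_0$.

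Together with the protocol, these parts form a causal controller for the remaining states. It is well posed for the noise bound $\eta/2$, which we rename $\eta$. We are left with
\[
\dot y=v,\qquad \dot v=g+f_2 .
\]
If $n=2$, then $g=u$ and only $y$ is read. If $n\ge3$, then $\dot g=u+f_3$, and $y$ and $g$ are read. Here $u$ stands for $x_{i,4}$ when $n\ge4$.

\emph{Step 2 (scenarios):} A \emph{scenario} on $[0,s]$ consists of readings and a trajectory with three properties:
\begin{itemize}
\item $s\le t^*$, and the input is bounded on $[0,s)$;
\item the trajectory is a uniform limit of responses of RBF plants to this input;
\item the supremum of its reading errors on $[0,s]$ is below $\eta$.
\end{itemize}
The readings are then consistent for all sufficiently close responses, and they extend to runs. Therefore every scenario satisfies
\begin{equation}
s<t^*,\qquad |y-y_0|\le\epsilon\ \text{ on }[T,s].\label{star}
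\end{equation}
In particular, we may \emph{refresh} a scenario: replace the readings at $s$ by the exact values and hold them. By \eqref{star}, the input stays bounded for some further positive time.

Taking $f_2=f_3=0$ and threshold sampling at $\eta/2$ gives a \emph{nominal} scenario of any length. It remains a scenario, with errors below $3\eta/4$, if we change the initial state slightly and keep the readings.

\emph{Step 3 (free motion):} Suppose the trajectory has $f_2=f_3=0$ up to $t_1\ge T$, and $v>0$ on $(t_0,t_1]$ for some $t_0<t_1$. Put
\[
\Gamma=\{(y,v)(t):0\le t\le t_0\},\quad \chi=\min\{1,\dist(\cdot,\Gamma)\}.
\]
Consider a continuation on $[t_1,s]$, under a bounded input, that keeps $v>0$ and satisfies
\begin{equation}
\dot v=g+\lambda_2(t)\chi(y,v),\qquad \dot g=u+\lambda_3(t)\chi(y,v).\label{free}
\end{equation}
Here the $\lambda_m$ are bounded and measurable, and the second equation is omitted for $n=2$. We claim that the whole trajectory is a uniform limit of RBF responses.

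By Gronwall's inequality and bounded approximation in $L^1$, we may take the $\lambda_m$ smooth with compact support in $(t_1,s)$. Since $v>0$, the relation $\Lambda_m(y(t))=\lambda_m(t)$ defines Lipschitz functions, which we extend by zero outside $[y(t_1),y(s)]$. The functions $f_m=\Lambda_m(y)\chi(y,v)$ are Lipschitz. They vanish along the trajectory on $[0,t_0]$ because $\chi=0$, and on $[t_0,t_1]$ because $\Lambda_m=0$. So they produce the whole trajectory. Approximating them by RBF NNs on a compact neighborhood, and using Gronwall's inequality again, proves the claim.

In particular, while $v>0$ and $(y,v)\notin\Gamma$, we may prescribe any Lipschitz continuation of $v$, and also of $g$ if $n\ge3$.

\emph{Step 4 (escape):} Let $\mathcal B$ be a compact interval that contains neither $y(0)$, nor $y(t_0)$, nor a critical value of $y|_{[0,t_0]}$. Over $\mathcal B$, the set $\Gamma$ consists of finitely many graphs of $v$ as a function of $y$. Let $J$ be their number and $G\ge1$ a common Lipschitz constant. Put
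\[
\bar v=1+\max_{[0,t_1]}|v|,\qquad A_0=2J(4G\bar v+1).
\]
Suppose a scenario of the form \eqref{free} ends with $y(s)$ interior to $\mathcal B$ and $0<v(s)<\bar v$. Suppose also that, with the readings held and $\lambda_3=0$ after $s$,
\begin{equation}
\int_s^{s+\tau}|g-A|\,dt=o(\tau)\quad\text{for some }A>A_0 .\label{large}
\end{equation}
We show that this contradicts \eqref{star}.

Fix $\tau<v(s)$ so small that the input is bounded up to $s+\tau$ and the integral in \eqref{large} is at most $\tau$. Also require that, while $0<v\le\bar v$, the position stays in $\mathcal B$ and the reading errors stay uniformly below $\eta$. Take $\lambda_2=M>0$. For $s\le t<t'\le s+\tau$,
\begin{equation}
v(t')-v(t)\ge A(t'-t)-\tau+M\int_t^{t'}\chi .\label{climb}
\end{equation}
In particular, $v$ stays positive.

Suppose $v<\bar v$ throughout. Over the positions that can be visited, each graph stays within $\varrho=G\bar v\tau$ of its height at $y(s)$. By \eqref{climb}, $v$ spends time at most $(4\varrho+\tau)/A$ within $2\varrho$ of any one of these heights. The total is at most $\tau/2$. At all other times, $(y,v)$ lies in a compact set that is disjoint from $\Gamma$ and independent of $M$. On that set $\chi\ge\chi_0>0$. Hence $v(s+\tau)\ge M\chi_0\tau/2$, which is impossible for large $M$.

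So we can continue the scenario until $v=\bar v$. On the half-plane $v\ge\bar v$ we have $\chi=1$. Refresh the readings. Within the time for which the input stays bounded, increase $v$ so that $y$ advances by exactly $\eta/2$, keeping $g$ constant if $n\ge3$. The result is again a scenario. After finitely many repetitions $y>Y+\epsilon$, contradicting \eqref{star}.

Steps 3 and 4 have mirror images for $v<0$ and large negative $A$.

\emph{Step 5 (order at least three):} Take a nominal scenario on $[0,t_1]$, with $t_1=T$. Changing the initial state adds $c_1t+c_2t^2$ to $y$. For $t<t_1$, consider the two systems
\[
\begin{cases}y(t)=y(t_1),\\ v(t)=v(t_1),\end{cases}\qquad
\begin{cases}y(t)=y(t_1),\\ v(t)=0.\end{cases}
\]
They are linear in $(c_1,c_2)$, with determinants $2(t_1-t)^2$ and $-(t_1-t)^2$. As $t$ varies, their solutions form locally Lipschitz curves, which are null sets in the plane. Choose a small $(c_1,c_2)$ off these curves and off the lines on which $v(t_1)=0$ or $y(t_1)=y(0)$.

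By symmetry let $v(t_1)>0$, and take $t_0$ slightly smaller than $t_1$. Then $(y,v)(t_1)\notin\Gamma$, and a small interval $\mathcal B$ around $y(t_1)$ is admissible in Step 4. This fixes $A_0$.

Refresh the readings, and use Step 3 to raise $g$ by $\eta/2$ while keeping $v$ constant. This can be done in arbitrarily short time. Finitely many repetitions give $g>A_0$, with $(y,v)$ still outside $\Gamma$ and $y$ still interior to $\mathcal B$. Since $g$ is continuous, \eqref{large} holds. Step 4 gives the contradiction.

\emph{Step 6 (order two):} Here we must make the controller itself supply the large input. We first find a new turning point. Let $\mathcal I\subset(T,\infty)$ be the closed interval between two consecutive maxima of the leader. Take a nominal scenario up to its right end $t_2$.

Changing the initial velocity adds $ct$ to $y$. A Lipschitz function maps the set where its derivative vanishes or fails to exist to a null set. Hence, for almost every $c$, the zeros $s_j$ of $v$ are interior and simple, and so finite in number. Fix a small such $c$. By \eqref{star}, $y>0$ at the ends of $\mathcal I$ and $y<0$ at its midpoint. So some zero $s_*\in\mathcal I$ is a local minimum of $y$ with negative value.

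Add a further small term $c't$, with $c'\ne0$, again keeping all zeros simple. The new zeros lie within $O(|c'|)$ of the $s_j$. Their critical values are $y(s_j)+c's_j+O(c'^2)$, so values belonging to different $j$ are distinct. Let $t_0$ be the first zero near $s_*$. Then $v$ changes from negative to positive at $t_0$, we have $y(t_0)<0$, and $(y(t_0),0)$ has not been visited before.

Choose $t_0^-\in(T,t_0)$ with $v<0$ on $[t_0^-,t_0)$. Let $Q\subset\{y<0\}$ be an open square centered at $(y(t_0),0)$, of side less than $\eta/4$, that the trajectory avoids on $[0,t_0^-]$. Choose $t_1^-<t_0<t_1$ such that the trajectory lies in $Q$ on $[t_1^-,t_1]$ and $v>0$ on $(t_0,t_1]$. Hold the reading from $t_1$ on. By \eqref{star}, $t^*>t_1$.

Step 3 with $(t_0,t_1)$ lets us prescribe $v$ in the upper half of $Q$. Its mirror image with $(t_0^-,t_1^-)$ lets us prescribe $v$ in the lower half. In either case, making $|v|$ small keeps the trajectory in $Q$ on any finite interval on which the input is bounded. Both choices give scenarios with the same readings.

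If the input were bounded up to $\min\{t^*,t_2\}$, then \eqref{star} would give $t_2<t^*$ and $y(t_2)>0$. This is impossible in $Q$. Hence $t^*\le t_2$, and the input is unbounded near $t^*$. Since both directions of motion are available, we may assume that it is unbounded above.

Choose $\mathcal B$ as in Step 4, just to the right of $y(t_1)$. Take it so close that its midpoint can be reached within $Q$, with $0<v\le v(t_1)$, at any prescribed time $s\in[(t_1+t^*)/2,t^*)$. This fixes $A_0$. Finally, choose $s$ in that range to be a Lebesgue point of $u$ with $u(s)>A_0$. Then \eqref{large} holds, and Step 4 gives the contradiction. \eop

\textbf{Remark 2:} Parts 2) and 3) reflect the same geometry. Curves already traced in the $(y,\dot y)$ plane act as barriers, and the escape in Step 4 needs a large forcing term to cross them. A certified relay never produces one. A moving leader can force the controller to produce one, and a third state allows the unknown dynamics to do so.

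\textbf{Remark 3:} Consider the cases of 3) with accuracy $\epsilon_i$, assuming for $n=2$ that $\epsilon_i<Y_0$ for some $i$. By 3) and 4), a positive nondecreasing function $T(\theta)$ is an achievable settling-time bound if and only if it is unbounded.

\section{Illustrative Example}
\textbf{Example:} The following figures are consequences of the theorem; no simulation is involved. Take second-order followers satisfying Assumption 2, with the graph and the leader $y_0=3\sin2t$ of \cite{zhou}. Followers $1,2,3,4$ sense the agents $\{0\}$, $\{1,4\}$, $\{1\}$ and $\{0,2\}$, respectively. Equal weights give
\[
q=(1,\ 8/3,\ 2,\ 7/3),
\]
and we may take $Y=6$. In scaled time, a round uses
\[
\hat z_1=\tilde y(1/2)-\rho,\qquad \hat z_2=4\big(\tilde y(1/2)-\tilde y(1/4)\big).
\]
Its two inputs are $\mu=-16\hat z_1-6\hat z_2$ and $\mu=16\hat z_1+2\hat z_2$.

With outputs alone and any $\eta>0$, no protocol guarantees an error bound below $3$ by a preassigned time for all such followers. Nevertheless, part 4) achieves the accuracies $\epsilon_i$ by the time $T(\theta)=1+\ln\ln(e+\theta)$, with at most one time unit spent outside the band. If each follower also reads $x_{i,2}$, with any known error bound, part 1) and Remark 1 give errors at most $20\eta q_i<54\eta$ after any chosen deadline.

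\section{Conclusion}
We have classified when a consensus deadline can be preassigned for smooth time-invariant strict-feedback MASs with unknown linear growth and bounded sensor noise. For a moving leader and order at least two, the answer depends only on whether the second state is measured. Second-order followers with a constant leader can dispense with that measurement. In the remaining cases the settling time must depend on the size of the nonlinearities, although the dependence can be arbitrarily weak. The constructions establish feasibility and may use very large inputs. Superlinear growth, input limits, randomized protocols and networks with a known finite basis are not covered.

\end{document}
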